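# Clustering with Split and Merge Requests: The Complexity of Halfspaces and Conjunctions

Claude

*Autonomous unpublished manuscript*

## Abstract

In the interactive model of Balcan and Blum, a user guides an algorithm toward a clustering of $m$ points by asking for clusters to be split or merged. Few requests suffice when the clusters are halfspaces, boxes or conjunctions, but it has been open whether a polynomial-time algorithm can achieve this. We settle the question under a subexponential hardness assumption for continuous learning with errors. Already for two linearly separable clusters in dimension $m^{\epsilon}$, a polynomial-time algorithm that proposes partitions needs more than $m^{1-\epsilon}$ requests. We then show, unconditionally, that this obstacle disappears if the proposed clusters may overlap. With many clusters overlap does not help, and all three classes require $\Omega(m/\log m)$ requests.

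## 1 INTRODUCTION

A data set can usually be clustered in many reasonable ways, and only the person who will use the result knows which one is wanted. That person may be unable to describe the desired clustering, yet quite able to criticize a wrong one. Think of an archivist who is shown a proposed arrangement of a large collection of documents. She may notice that one folder mixes several subjects, or that two folders cover the same subject. She does not want to sort either folder by hand.

Balcan and Blum (2008) turned this situation into a learning model. The algorithm proposes a clustering, and a teacher answers with a request to *split* one cluster or to *merge* two. A split request does not say how the cluster should be divided, and the teacher chooses which defect to report. Any clustering of $m$ points can be found with fewer than $m$ requests, by starting from singletons and obeying every merge. The aim is to do much better when each of the $k$ target clusters comes from a known class.

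If computation is free, this aim can be met. For halfspaces, boxes and conjunctions in dimension $d$, a halving algorithm needs only $O(kd\log m)$ requests. However, it works with the set of all consistent clusterings and takes exponential time.

The question we study, left open since the model was introduced, is whether these classes can be clustered with few requests *in polynomial time*. All three are efficiently learnable from labeled examples. The question therefore asks whether this weaker form of feedback has a computational price.

### 1.1 Previous Work

Balcan and Blum (2008) gave efficient algorithms for intervals and disjunctions, and an algorithm for conjunctions with $d^{O(k)}$ requests. They also proved a general bound of $O(k^3\log|\mathcal C|)$ requests for a finite class $\mathcal C$. Awasthi and Zadeh (2010) improved this to $O(k\log|\mathcal C|)$, and gave an algorithm for axis-parallel boxes with $O((kd\log m)^d)$ requests. Emamjomeh-Zadeh and Kempe (2017) extended the general bound to noisy teachers. Awasthi et al. (2017) obtained efficient local algorithms by assuming stability with respect to a similarity function, in place of a concept class.

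The closest work to ours is that of Lelkes and Reyzin (2015). They gave efficient algorithms for linear functionals over finite fields and for clusters lying on hyperplanes. They also proved cryptographic lower bounds for threshold circuits, Boolean formulas and finite automata. Those three classes are already hard to learn from labeled examples.

Our reductions use several known devices. Continuous learning with errors (CLWE) is due to Bruna et al. (2021), and shifting a secret by a known random vector goes back to Regev (2009). Klivans and Sherstov (2009) expressed lattice decryption through quadratic threshold functions. Diakonikolas et al. (2022) and Tiegel (2023) used polynomial thresholds of higher degree to prove hardness of learning halfspaces with label noise, and our polynomial is of the same kind as Tiegel's. Our encoding by conjunctions follows Daniely and Vardi (2021). The counting in Lemma 2 is an Occam argument (Blumer et al., 1987).

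### 1.2 Contributions

The main contribution is a lower bound for two linearly separable clusters. Assuming that CLWE in dimension $n$ cannot be solved in time $2^{O(\sqrt n\log n)}$, we show that no polynomial-time algorithm that proposes partitions can finish within $m^{1-\epsilon}$ requests, even for $d\le m^\epsilon$. The trivial algorithm is thus close to optimal among polynomial-time ones.

The difficulty is that the model has no noise. A reduction must play a teacher who is always right, but a reduction that knew the labels could find the separator by linear programming. Our reduction is sure of some positive labels and of no negative ones. We show that a learner which provokes it into a wrong request also breaks CLWE.

Second, we show that this lower bound depends on the proposals being partitions. If proposed clusters may overlap, an online algorithm with mistake bound $M$ yields an algorithm for two clusters with $O(M^2\log m)$ requests. This gives an efficient algorithm for two halfspaces.

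Third, for many clusters we prove a lower bound of $\Omega(m/\log m)$ requests for conjunctions, boxes and halfspaces, with or without overlap. We also show that clustering conjunctions efficiently would make decision trees PAC learnable in polynomial time.

Section 2 describes the model and the assumption. Section 3 proves the three results, and Section 4 lists some remaining questions. One Gaussian estimate is deferred to the appendix.

## 2 PROBLEM SETTING

### 2.1 Preliminaries

Let $X$ be a set of $m$ points and $\mathcal C$ a class of subsets of the domain. A *target* is a partition $C^*$ of $X$ into at most $k$ clusters, each of the form $X\cap c$ with $c\in\mathcal C$. We consider conjunctions over $\{0,1\}^d$, and halfspaces and axis-parallel boxes over points of $\mathbb Z^d$ with $b$-bit coordinates. Every conjunction is a box. We write $\log$ for the logarithm to base 2.

A subset of $X$ is *pure* if it lies inside one target cluster. A *hypothesis* is a list of distinct nonempty subsets that cover $X$. The following requests are *legal*:

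- $\mathrm{split}(h)$, where $h$ is a set of the hypothesis that is not pure;
- $\mathrm{merge}(h,h')$, where $h\ne h'$ are sets of the hypothesis and $h\cup h'$ is pure.

A hypothesis admits no legal request exactly when it equals $C^*$.

Our lower bounds rest on the following problem.

**Definition 1 (CLWE).** A secret $s$ is drawn uniformly from the sphere of radius $\sqrt n$ in $\mathbb R^n$. An algorithm receives independent samples $(a,z)\in\mathbb R^n\times[0,1)$ with $a\sim\mathcal N(0,I_n)$. In the *planted* case,
$$z=\langle a,s\rangle+e \bmod 1,\qquad e\sim\mathcal N(0,n^{-2}).$$
In the *null* case, $z$ is uniform and independent of $a$. The *advantage* of the algorithm is its acceptance probability in the planted case minus that in the null case.

**Assumption 1.** No randomized algorithm with running time $2^{O(\sqrt n\log n)}$ has advantage at least $1/4$ for all large $n$.

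In the notation of Bruna et al. (2021), our parameters are $\gamma=\sqrt{2\pi n}$ and $\beta=\sqrt{2\pi}/n$. Whenever $\gamma\ge2\sqrt n$ and $\gamma/\beta$ is polynomially bounded, they give a quantum reduction to CLWE from approximating the worst-case lattice problems GapSVP and SIVP within polynomial factors. The best known algorithms for those problems take time $2^{\Omega(n)}$.

As is usual for CLWE, we describe reductions in real arithmetic. Precision of $\mathrm{poly}(n)$ bits suffices.

### 2.2 Formal Problem Statement

A learner receives $X$ and $k$ and proposes hypotheses one after another. A *teacher* answers each hypothesis other than $C^*$ with a legal request of its choice.

**Definition 2 (Efficient Learner).** A learner *finishes within $Q$ requests* on $X$ if, for every target and every teacher, with probability at least $2/3$ one of its first $Q+1$ hypotheses is the target. It is *polynomial-time* if it runs in time $\mathrm{poly}(m,k,d,b)$. It is *efficient* if, in addition, it finishes within $\mathrm{poly}(k,d,b,\log m)$ requests on every $X$.

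A *partition learner* proposes only partitions of $X$, that is, clusterings in the usual sense. An *overlapping learner* may propose any hypothesis. We ask whether efficient learners of either kind exist for our three classes.

## 3 ANALYSIS AND RESULTS

### 3.1 Simulating the Teacher

Our reductions do not know the target. They attach a *tag* to each point, keep the tags from the learner, and use them to choose requests.

**Definition 3 (Stand-in).** A stand-in is a deterministic rule that, given the tags and a hypothesis, either makes a request or is *stuck*. For each hypothesis, the request must come from a set of at most $m^2$ requests that does not depend on the tags.

A *run* lets the learner interact with a stand-in for $Q+1$ rounds, or until the stand-in is stuck. A stand-in may make illegal requests, after which nothing is guaranteed about the learner. We therefore put a clock on the learner. If it stops, exceeds its time bound or produces an inadmissible output, we use the partition into singletons as its hypothesis.

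We need two facts about runs. The first applies when a target exists, and the second when the tags are random.

**Lemma 1.** Fix $X$, a target and the tags. If the learner finishes within $Q$ requests, then with probability at least $2/3$ the stand-in is stuck or makes an illegal request during the run.

*Proof.* Consider the teacher who copies the stand-in whenever it makes a legal request, and otherwise makes the first legal request. With probability at least $2/3$, the learner proposes the target to this teacher within $Q+1$ rounds. Fix coins for which this happens. The run agrees with this interaction until the stand-in first fails to make a legal request. That occurs no later than the round in which the target is proposed. ∎

**Lemma 2.** Fix $X$, and let the tags be random and independent of the learner's coins. Suppose that each fixed admissible hypothesis leaves the stand-in stuck with probability at most $\delta$. Then it is stuck during the run with probability at most $2m^{2Q}\delta$.

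*Proof.* Fix the coins. Each hypothesis is now determined by the preceding requests. Over all values of the tags, at most $\sum_{j=0}^{Q}m^{2j}\le2m^{2Q}$ hypotheses can occur in the run. Take a union bound over them. ∎

### 3.2 Two Halfspaces

Fix $\epsilon\in(0,1)$ and a sufficiently large constant $c=c(\epsilon)$. Throughout, $n$ is large and
$$m=2^{\lceil c\sqrt n\log n\rceil}.\tag{1}$$
In this section we also set
$$Q=\lfloor m^{1-\epsilon}\rfloor,\quad L=\Big\lfloor\frac\epsilon4\log m\Big\rfloor,\quad N=n^2,\quad R=30\sqrt{n/\epsilon},\quad J=\lceil2R\rceil+1.$$

#### 3.2.1 The Reduction

Given a partition learner and $m$ CLWE samples $(a_i,z_i)$, the reduction proceeds in five steps.

1. **Embed.** Append $N-n$ independent standard Gaussian coordinates to each $a_i$. Apply one uniformly random orthogonal matrix $\Gamma$ to all the resulting vectors, obtaining $x_1,\dots,x_m\in\mathbb R^N$.

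2. **Tag.** Draw $u$ uniformly from the sphere of radius $\sqrt n$ in $\mathbb R^N$, and put $z_i'=z_i+\langle x_i,u\rangle\bmod1$. Point $i$ is *white* if $z_i'\in[0,\frac14)$, *black* if $z_i'\in[\frac12,\frac34)$, and *grey* otherwise.

3. **Lift.** Round each coordinate of $x_i$ to the nearest multiple of $1/N$, obtaining $\bar x_i$. Abort and reject if some coordinate exceeds $n$ in absolute value, or if two rounded vectors coincide. Otherwise, the $i$-th point of $X$ lists all monomials of degree at most $4J$ in the integer vector $N\bar x_i$.

4. **Run** the learner on $X$, with $k=2$, against the following stand-in.
   - If two clusters contain only white points, ask to merge the first such pair.
   - Otherwise, if some cluster contains a white point and at least $L$ black points, ask to split the first such cluster. Record the indices of its first $L$ black points as a *witness*.
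   - Otherwise, be stuck.

5. **Decide.** Call a witness $W$ *heavy* for a vector $y\in\mathbb R^N$ if
$$\sum_{i\in W}\langle x_i,y\rangle^2>R^2L.$$
Accept if the stand-in was stuck or some witness is heavy for $u$.

A partition admits at most $m+\binom m2\le m^2$ requests, so Step 4 satisfies Definition 3.

In both cases the $x_i$ are independent standard Gaussian vectors. The probability of aborting is therefore at most $2mNe^{-n^2/2}+m^2N^{-N}=o(1)$.

The lifted points have dimension $d\le(N+1)^{4J}$ and coordinates of absolute value at most $n^{12J}$. Since $J=O(\sqrt{n/\epsilon})$, we can choose $c$ so that these two quantities are at most $m^\epsilon$ and $m$, respectively.

#### 3.2.2 The Null Case

The learner can influence the witnesses, but it cannot align them with a direction about which it has no information. The embedding into dimension $N$ is needed for the next lemma, which we prove in the appendix.

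**Lemma 3.** Let $x_1,\dots,x_m$ be independent standard Gaussian vectors in $\mathbb R^N$. Let $\mathcal W$ be a random family of at most $Q+1$ subsets of $[m]$, each of size $L$, which may depend on these vectors. Let $u$ be uniform on the sphere of radius $\sqrt n$ and independent of $(x_1,\dots,x_m,\mathcal W)$. Then with probability $1-o(1)$, no member of $\mathcal W$ is heavy for $u$.

**Lemma 4.** In the null case, the reduction accepts with probability $o(1)$.

*Proof.* The $z_i'$ are independent and uniform, and they are independent of $(x_1,\dots,x_m,u)$. Hence $u$ is independent of the $x_i$, the tags and the learner's coins taken together. These determine the witnesses. By Lemma 3, the probability that some witness is heavy for $u$ is $o(1)$.

It remains to bound the probability of being stuck. Given $X$, the tags are independent, and each is white with probability $1/4$ and black with probability $1/4$. Fix a partition, and let $B=\lfloor m/(4(L+1))\rfloor$.

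Suppose first that at least half of the points lie in clusters of size at most $L$. There are then at least $2B$ such clusters, so we can form two disjoint groups of $B$ clusters. Each cluster is entirely white with probability at least $4^{-L}$, independently of the others. If both groups contain an entirely white cluster, the stand-in is not stuck.

Otherwise, at least half of the points lie in clusters of size at least $L+1$. Such a cluster $h$ contains $\lfloor|h|/(L+1)\rfloor\ge|h|/(2(L+1))$ disjoint blocks of $L+1$ points. This gives at least $B$ blocks in total. Each block consists of one white and $L$ black points with probability at least $4^{-(L+1)}$, independently of the others. If any block does, the stand-in is not stuck.

In either case, since $4^L\le m^{\epsilon/2}$, the probability of being stuck on this partition is at most
$$\delta=2\exp\big(-4^{-(L+1)}B\big)=\exp\big(-\Omega(m^{1-\epsilon/2}/\log m)\big).$$
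On the other hand, $2m^{2Q}=\exp(O(m^{1-\epsilon}\log m))$. Lemma 2 completes the proof. ∎

#### 3.2.3 The Planted Case

Let $v=\Gamma(s,0)$ be the embedded secret. Then
$$z_i'=\langle x_i,u+v\rangle+e_i\bmod1.\tag{2}$$
Conditionally on $(\Gamma,s,u)$, the $x_i$ are independent standard Gaussian vectors. It follows that $u$, $v$, the $x_i$ and the $e_i$ are mutually independent. Moreover, $u$ and $v$ have the same distribution.

With probability $1-o(1)$ we have
$$|e_i|\le1/32\quad\text{for all }i.\tag{3}$$

**Lemma 5.** Suppose that (3) holds and the reduction does not abort. Then some halfspace and its complement divide $X$ into sets $C_+$ and $C_-$ such that:

- every white point is in $C_+$;
- every black point with $|\langle x_i,u+v\rangle|\le2R$ is in $C_-$.

*Proof.* Let $t_i=\langle\bar x_i,u+v\rangle$, and define
$$F(t)=\prod_{j=-J}^{J-1}\Big(t-j-\frac38\Big)\Big(t-j-\frac78\Big).$$
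Put point $i$ in $C_+$ if $F(t_i)\ge0$, and in $C_-$ otherwise. The value $F(t_i)$ is a fixed polynomial of degree at most $4J$ in $N\bar x_i$, and hence a linear function of the lifted point.

Rounding gives
$$|t_i-\langle x_i,u+v\rangle|\le N^{-1/2}\cdot2\sqrt n=2/\sqrt n.$$
By (2) and (3), the distance modulo 1 between $t_i$ and $z_i'$ is less than $1/8$.

For a white point, $t_i\in(-\frac18,\frac38)+\mathbb Z$, so every quadratic factor of $F(t_i)$ is positive. For a black point, $t_i\in(\frac38,\frac78)+\mathbb Z$. If also $|\langle x_i,u+v\rangle|\le2R$, then $|t_i|\le J$, so exactly one quadratic factor is negative and the others are positive. ∎

The reduction cannot tell which black points are in $C_-$, because it does not know $v$. However, the run cannot tell $v$ from $u$. This lets the reduction detect its own illegal requests often enough.

**Lemma 6.** Suppose that the learner finishes within $Q$ requests on every set $X$ produced in Step 3. Then in the planted case the reduction accepts with probability at least $1/3-o(1)$.

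*Proof.* For $y\in\{u,v\}$, let $E_y$ be the event that the reduction does not abort, and that either the stand-in is stuck or some witness is heavy for $y$. The reduction accepts exactly on $E_u$.

Assume that (3) holds and there is no abort, and take the target from Lemma 5. All merge requests of the stand-in are legal, since they involve only white points.

Suppose that a split request is illegal, and let $W$ be its witness. The cluster concerned is pure and contains a white point, so it lies in $C_+$. By Lemma 5, $|\langle x_i,u+v\rangle|>2R$ for every $i\in W$. The triangle inequality in $\mathbb R^L$ gives
$$\Big(\sum_{i\in W}\langle x_i,u\rangle^2\Big)^{1/2}+\Big(\sum_{i\in W}\langle x_i,v\rangle^2\Big)^{1/2}>2R\sqrt L.$$
Thus $W$ is heavy for $u$ or for $v$. Lemma 1 now implies
$$\Pr[E_u\cup E_v]\ge2/3-o(1).$$

By (2), the abort decision and the entire run are functions of the $x_i$, the $e_i$, the learner's coins and the sum $u+v$. Exchanging $u$ and $v$ preserves all of these, and it preserves the joint distribution. It also exchanges $E_u$ and $E_v$. Hence $\Pr[E_u]=\Pr[E_v]\ge1/3-o(1)$. ∎

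Combining the two cases gives our main result.

**Theorem 1.** Under Assumption 1, for every $\epsilon\in(0,1)$, no polynomial-time partition learner for halfspaces with $k=2$ finishes within $m^{1-\epsilon}$ requests on all sufficiently large sets of $m$ points in $\{-m,\dots,m\}^d$ with $d\le m^\epsilon$. In particular, there is no efficient partition learner for two halfspaces.

*Proof.* Given such a learner, the reduction runs in time $\mathrm{poly}(m)=2^{O(\sqrt n\log n)}$. By Lemmas 4 and 6 its advantage is at least $1/3-o(1)$, which contradicts Assumption 1.

On these instances an efficient learner uses $m^{O(\epsilon)}$ requests, where the implied constant does not depend on $\epsilon$. This is less than $m^{1-\epsilon}$ when $\epsilon$ is small. ∎

### 3.3 Two Clusters with Overlapping Hypotheses

In the proof of Lemma 4, disjoint clusters gave the stand-in many independent chances to find a request. An overlapping learner can instead place the same points in many sets, so that the teacher cannot avoid them. We now turn this into an algorithm.

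Let $k=2$. Fix a point $q_+\in X$, and label its target cluster $+$ and the other cluster $-$.

An *online algorithm* maintains a predictor $X\to\{+,-\}$ and updates it deterministically when given a counterexample. It has *mistake bound* $M\ge1$ if it can receive at most $M$ counterexamples that are all labeled by one member of $\mathcal C$ (Littlestone, 1988). We will sometimes give it false labels. If it then fails or exceeds its time bound, we use a constant predictor.

The basic procedure is an *audit*. Its input is a sign $\sigma$, a point $q_\sigma$ known to have label $\sigma$, and a nonempty set $P\subseteq X$. It maintains a family of at most $|P|$ sets that cover $P$, each containing $q_\sigma$. At each step it receives a truthful *report* saying whether one of these sets, chosen by an adversary, is pure.

The family is initially $\{P\cup\{q_\sigma\}\}$. Once this set is reported impure, the audit puts $U=P$. It then repeats the following *halving step* until $|U|=1$, and returns the remaining point.

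Choose $A\subseteq U$ with $|A|=\lfloor|U|/2\rfloor$, and start a fresh copy of the online algorithm. With $g$ denoting the copy's current predictor, use the family
$$h_x=\begin{cases}A\cup\{q_\sigma,x\}&\text{if }g(x)=\sigma,\\ \{q_\sigma,x\}&\text{if }g(x)=-\sigma,\end{cases}\qquad x\in P.$$
Repeated sets are listed once. On a report about a set, choose any $x$ for which $h_x$ is that set, and act as follows.

| | $h_x$ is pure | $h_x$ is impure |
|---|---|---|
| $g(x)=\sigma$ | set $U\leftarrow U\setminus A$ and end the step | give $(x,-\sigma)$ to the copy |
| $g(x)=-\sigma$ | give $(x,\sigma)$ to the copy | return $x$ |

When the copy has been given $M+1$ examples, set $U\leftarrow A$ and end the step.

**Lemma 7.** If the first report is "impure", the audit returns a point of $P$ with label $-\sigma$ after at most $S=1+(M+1)\lceil\log m\rceil$ reports.

*Proof.* A point returned through the table has label $-\sigma$, since $\{q_\sigma,x\}$ is impure.

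We claim that $U$ always contains a point with label $-\sigma$. This holds after the first report. If a set containing $A\cup\{q_\sigma\}$ is pure, then all of $A$ has label $\sigma$, and removing $A$ preserves the claim.

Now suppose that the copy is given $M+1$ examples. Each of them contradicts the predictor current at the time. If all of $A$ had label $\sigma$, each would also carry its true label, because $A\cup\{q_\sigma,x\}$ could then be impure only on account of $x$. This would violate the mistake bound. So $A$ contains a point with label $-\sigma$, and the claim is again preserved.

There are at most $\lceil\log m\rceil$ halving steps, and each uses at most $M+1$ reports. ∎

**Theorem 2.** If $\mathcal C$ has a polynomial-time online algorithm with mistake bound $M$, then for $k=2$ it has a deterministic overlapping learner that finishes within $O(M^2\log m)$ requests. The learner uses polynomial time per request, and its hypotheses have at most $m$ sets.

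*Proof.* First run an audit with $\sigma=+$ and $P=X$, proposing its family as the hypothesis. A split request reports that a set is impure, and a merge request reports that a set is pure. The first hypothesis is $\{X\}$, so it is either the target or is split. By Lemma 7, within $S$ requests either the interaction ends or we obtain a point $q_-$ with label $-$.

Now start a main copy of the online algorithm and proceed in phases. In each phase, let $P_+$ and $P_-$ be the sets on which it predicts $+$ and $-$. Start an audit for each nonempty $P_\sigma$, and propose the union of their current families. Pass each request to an audit that owns a set named in it.

Sets from different audits cannot be merged, since their union contains both $q_+$ and $q_-$. An audit starts with only one set, so its first report must be "impure". Within $2S$ requests, therefore, either the interaction ends or some audit returns a point. That point is a true counterexample for the main copy. We pass it on and begin the next phase.

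The main copy receives at most $M$ counterexamples, so the interaction ends by phase $M+1$. The total number of requests is at most $(2M+3)S$. ∎

Maass and Turán (1994) give a polynomial-time online algorithm for halfspaces over $b$-bit integer points in dimension $d$, with mistake bound $O(d^2(b+\log d))$.

**Corollary 1.** Two halfspaces have an efficient overlapping learner. It finishes within $O(d^4(b+\log d)^2\log m)$ requests.

### 3.4 Many Clusters

With many clusters, a tag can be constant on every target cluster and still be hard to predict. We use this to build a stand-in that never errs, even against overlapping learners.

Let $X=\{p_i^0,p_i^1:i\in[m/2]\}$, and call $p_i^0$ and $p_i^1$ *twins*. Both receive the same tag $y_i\in\{0,1\}$. A target *encodes* $y$ if:

- points with different tags lie in different clusters;
- $p_i^0$ and $p_i^1$ lie in the same cluster exactly when $y_i=0$.

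**Lemma 8.** Suppose that a polynomial-time overlapping learner finishes within $Q=\lfloor m/(10\log m)\rfloor$ requests on $X$. Then there is a polynomial-time test that accepts $(X,y)$ with probability at least $2/3$ if some target encodes $y$, and with probability at most $2^{1-m/20}$ if $y$ is uniformly random.

*Proof.* Use the following stand-in.

- If some set contains two points with different tags, or two twins with tag 1, take the first such pair of points. Ask to split the first set containing both.
- Otherwise, if $\{p_i^0\}$ and $\{p_i^1\}$ are both in the hypothesis for some $i$ with $y_i=0$, ask to merge the first such pair.
- Otherwise, be stuck.

Given the hypothesis, a request is determined by its type and an unordered pair of points. There are thus at most $m^2$ possibilities. The test accepts if the stand-in is stuck during the run.

If a target encodes $y$, every request is legal, and Lemma 1 gives the first claim.

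For the second claim, fix a hypothesis. Form a graph on $[m/2]$ by joining $i\ne j$ whenever some set meets both twin pairs. If the stand-in is stuck, then $y$ is constant on each component.

In that case the value of $y$ at an isolated vertex $i$ is also determined by the hypothesis. If $\{p_i^0,p_i^1\}$ is one of its sets, then $y_i=0$. Otherwise both singletons are present, and $y_i=1$.

At most $m/4$ components have more than one vertex. So at most $2^{m/4}$ of the $2^{m/2}$ tag vectors leave the stand-in stuck. Lemma 2 bounds the acceptance probability by $2m^{2Q}2^{-m/4}\le2^{1-m/20}$. ∎

To apply the lemma, we divide the indices into $K$ *cells* on which $y$ is constant. A cell with tag 0 becomes one cluster, containing both twins of each of its indices. A cell with tag 1 becomes two clusters, one for each superscript. This partition has at most $2K$ clusters and meets both encoding conditions. It remains to choose the points so that these clusters belong to $\mathcal C$.

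**Theorem 3.** Under Assumption 1, no polynomial-time learner, even an overlapping one, finishes within $m/(10\log m)$ requests on all sufficiently large instances of either of the following kinds:

1. conjunctions, and hence boxes, with $k,d\le m^\epsilon$, for any fixed $\epsilon>0$;
2. halfspaces with $k,d\le\log^4m$ and $b\le\log m$.

In particular, none of the three classes has an efficient learner.

*Proof.* Take $m$ as in (1), and draw $m/2$ CLWE samples. Write $z_i=\zeta_i+y_i/2$, where $\zeta_i\in[0,\frac12)$ and $y_i\in\{0,1\}$. Let $w_i\in\mathbb R^{n+1}$ be $(a_i,\zeta_i)$ with each coordinate rounded to the nearest multiple of $n^{-2}$. Reject if a coordinate exceeds $n$ in absolute value or two of the $w_i$ coincide. This has probability $o(1)$.

The point $p_i^\tau$ will be a function of $(w_i,\tau)$ alone. In the null case, $y$ is therefore uniform and independent of $X$, and the test of Lemma 8 accepts with probability $o(1)$.

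In the planted case, assume (3), and let $\theta=(2s,-2)$. Then $\|\theta\|_1\le2n+2$, and
$$2(\langle a_i,s\rangle-\zeta_i)\in y_i-2e_i+2\mathbb Z.$$
Thus $\langle w_i,\theta\rangle$ is within $1/8$ of an integer $\nu_i$ with $\nu_i\equiv y_i\pmod2$ and $|\nu_i|\le3n^2$. We construct a target encoding $y$ for each class.

*Conjunctions.* Let $r=\lceil\sqrt{n+1}\,\rceil$, and divide the coordinates into at most $r$ blocks of size at most $r$. Each block of $w_i$ has at most $(2n^3+1)^r$ possible values. Let $p_i^\tau$ consist of the bit $\tau$ and an indicator for each pair of a block and a possible value.

Let $t_{i,l}$ be the contribution of block $l$ to $\langle w_i,\theta\rangle$. Define the cell of $i$ by the vector $(\lfloor4r\,t_{i,l}\rfloor)_l$. Within a cell, the values $\langle w_i,\theta\rangle$ differ by less than $1/4$. So $\nu_i$, and hence $y_i$, is constant on the cell. Since $|t_{i,l}|\le3n^2$, there are at most $(24rn^2+2)^r$ cells.

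Each cell is described by a conjunction: in every block, negate the indicators of all values whose rounded contribution differs from the required one. Fixing $\tau$ adds one literal. Both $k$ and $d$ are $2^{O(\sqrt n\log n)}$, and so are at most $m^\epsilon$ when $c$ is large.

*Halfspaces.* Let $p_i^\tau$ list the monomials of degree at most two in the integer vector $(n^2w_i,\tau)$. Define the cell of $i$ by $\nu_i$. On $X$, cell $j$ is described by
$$(\langle w,\theta\rangle-j)^2\le1/4.$$
Adding $\tau$ or $1-\tau$ to the left side selects one superscript. All these inequalities are linear in $p_i^\tau$. Here $k,d=O(n^2)$ and $b=O(\log n)$, which satisfy the stated bounds.

In both constructions the test accepts in the planted case with probability at least $2/3-o(1)$. It runs in time $\mathrm{poly}(m)$, contradicting Assumption 1. ∎

Lemma 8 also has a consequence that does not involve lattices.

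**Corollary 2.** If conjunctions have an efficient learner, then decision trees are PAC learnable in polynomial time.

*Proof.* Given examples $(x_i,y_i)\in\{0,1\}^d\times\{0,1\}$, let $p_i^\tau$ consist of $x_i$, the binary expansion of $i$, and $\tau$. If a decision tree with $K$ leaves produces the labels, take its leaves as the cells. They give a target of at most $2K$ conjunctions that encodes $y$.

When $m$ is a large enough polynomial in $K$ and $d$, an efficient learner satisfies the condition of Lemma 8. We obtain a polynomial-time test that, for every sequence of examples, accepts labels produced by such a tree and rejects uniformly random labels, each with probability at least $2/3$. Vadhan (2017) proved that a test with these properties yields a polynomial-time PAC learner. ∎

## 4 CONCLUSIONS AND OPEN PROBLEMS

We have shown that split and merge requests are computationally weaker than labeled examples. Under Assumption 1, polynomial-time partition learners for halfspaces, boxes and conjunctions can do little better than merging the points one request at a time. For halfspaces this holds already with two clusters. Overlapping hypotheses restore efficiency for two clusters, but not for many.

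Theorem 1 uses dimension $m^\epsilon$, whereas our result for many halfspaces needs only polylogarithmic dimension. We do not know whether two halfspaces remain hard in polylogarithmic dimension, or whether Theorem 1 can be based on a polynomial hardness assumption.

The algorithm of Theorem 2 relies on obtaining a known member of each cluster. It remains open whether overlapping learners can cluster halfspaces efficiently for every constant $k$.

## 5 APPENDIX

*Proof of Lemma 3.* We use two standard Gaussian estimates (see Davidson and Szarek, 2001). If $G$ is an $L\times N$ matrix of independent standard Gaussians, and $\xi$ is a standard Gaussian vector of dimension at most $L$, then for every $t\ge0$,
$$\Pr\big[\|G\|_{\mathrm{op}}>\sqrt N+\sqrt L+t\big]\le e^{-t^2/2},\qquad\Pr\big[\|\xi\|>\sqrt L+t\big]\le e^{-t^2/2}.$$

For $W\subseteq[m]$ of size $L$, let $G_W$ be the matrix with rows $x_i$, $i\in W$. Since $m\le2^n$ and $L\le n/4$, there are at most $m^L\le e^{N/4}$ such sets. Apply the first estimate with $t=\sqrt N$ and take a union bound. With probability at least $1-e^{-N/4}$,
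$$\|G_W\|_{\mathrm{op}}\le3\sqrt N\quad\text{for all }W\text{ of size }L.\tag{4}$$

Condition on vectors $x_i$ satisfying (4), and on $\mathcal W$. By independence we may write $u=\sqrt n\,g/\|g\|$, where $g$ is a standard Gaussian vector in $\mathbb R^N$. With probability $1-o(1)$ we have $\|g\|\ge\sqrt N/2$.

Let $\Pi_W$ be the orthogonal projection onto the row space of $G_W$. Apply the second estimate with $t=\sqrt{2\ln m}$. Except with probability $(Q+1)/m=o(1)$, every $W\in\mathcal W$ satisfies
$$\|\Pi_Wg\|\le\sqrt L+\sqrt{2\ln m}\le5\sqrt{L/\epsilon},$$
where we used $L\ge(\epsilon/8)\ln m$.

When all these bounds hold, every $W\in\mathcal W$ satisfies
$$\|G_Wu\|=\|G_W\Pi_Wu\|\le3\sqrt N\cdot\frac{2\sqrt n}{\sqrt N}\cdot5\sqrt{L/\epsilon}=R\sqrt L.$$
Hence no member of $\mathcal W$ is heavy for $u$. ∎

## References

Awasthi, P., Balcan, M.-F., and Voevodski, K. (2017). Local algorithms for interactive clustering. *Journal of Machine Learning Research*, 18.

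Awasthi, P. and Zadeh, R. B. (2010). Supervised clustering. In *Advances in Neural Information Processing Systems*.

Balcan, M.-F. and Blum, A. (2008). Clustering with interactive feedback. In *Algorithmic Learning Theory*.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters*, 24(6).

Bruna, J., Regev, O., Song, M. J., and Tang, Y. (2021). Continuous LWE. In *Symposium on Theory of Computing*.

Daniely, A. and Vardi, G. (2021). From local pseudorandom generators to hardness of learning. In *Conference on Learning Theory*.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, volume 1.

Diakonikolas, I., Kane, D. M., Manurangsi, P., and Ren, L. (2022). Cryptographic hardness of learning halfspaces with Massart noise. In *Advances in Neural Information Processing Systems*.

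Emamjomeh-Zadeh, E. and Kempe, D. (2017). A general framework for robust interactive learning. In *Advances in Neural Information Processing Systems*.

Klivans, A. R. and Sherstov, A. A. (2009). Cryptographic hardness for learning intersections of halfspaces. *Journal of Computer and System Sciences*, 75(1).

Lelkes, Á. D. and Reyzin, L. (2015). Interactive clustering of linear classes and cryptographic lower bounds. In *Algorithmic Learning Theory*.

Littlestone, N. (1988). Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning*, 2(4).

Maass, W. and Turán, G. (1994). How fast can a threshold gate learn? In *Computational Learning Theory and Natural Learning Systems*, volume 1. MIT Press.

Regev, O. (2009). On lattices, learning with errors, random linear codes, and cryptography. *Journal of the ACM*, 56(6).

Tiegel, S. (2023). Hardness of agnostically learning halfspaces from worst-case lattice problems. In *Conference on Learning Theory*.

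Vadhan, S. (2017). On learning vs. refutation. In *Conference on Learning Theory*.
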